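# Potential-Based Bounds with Vanishing Error for Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax regret $V_{N,T}$ of the finite-horizon expert game with $N$ experts, $T$ rounds and losses in $[-1,1]$. Let $C_N=\lim_T V_{N,T}/\sqrt T$. For every $N$ we prove that $V_{N,T}=C_N\sqrt T+O_N(T^{-1/2}\log^2T)$. The limiting PDE therefore determines the regret up to an additive error that tends to zero. We then use closed-form potentials to locate $C_N$ within 6% for every $N$, and to show that $C_N^2=2\log N-\log\log N+O(1)$. The verification arguments use convex duality and Skorokhod embedding, and need no bounds on third derivatives.

## 1 Introduction

In prediction with expert advice, a *player* tries to do nearly as well as the best of $N\ge2$ *experts*, whose losses are set by an *adversary*. We use the formulation of Kobzar, Kohn and Wang (2020), cited below as KKW.

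> **The expert game.** In each round $t=1,\dots,T$, the player chooses a distribution $p_t$ on the experts and the adversary chooses a distribution $a_t$ on $Q=[-1,1]^N$. Both may depend on the past. An expert $i_t\sim p_t$ and a loss vector $q_t\sim a_t$ are then drawn independently and announced.

The regret and its minimax value are
$$R_T(p,a)=\mathbb E\Big[\sum_t q_{i_t,t}-\min_i\sum_tq_{i,t}\Big],\qquad V_{N,T}=\inf_p\sup_aR_T(p,a).$$
Exponential weights gives $V_{N,T}\le\sqrt{2T\log N}$. Independent random losses match this to leading order when first $T$ and then $N$ tend to infinity (Cesa-Bianchi et al., 1997).

For fixed $N$, Drenska and Kohn (2020) showed that $V_{N,T}/\sqrt T$ converges to a constant $C_N$ determined by a nonlinear PDE. This constant is known for $N=2$ (Cover, 1965), $N=3$ (Abbasi-Yadkori et al., 2017), $N=4$ (Bayraktar et al., 2020) and $N=5$ (Calder and Drenska, 2026a). Each of these solutions rests on an adversary that depends only on the ranking of the experts. For $N\ge6$ no such adversary is globally optimal, and the solution of the PDE is not known explicitly (Calder and Drenska, 2026b).

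Building on Rokhlin (2017), KKW turned classical sub- and supersolutions of the PDE into regret bounds for every $N$. Their error terms come from Taylor expansion and require estimates of third or fourth derivatives. For $N=3$ they obtained $V_{3,T}=C_3\sqrt T+O(\log T)$. For large $N$, the known bounds on $C_N^2$ differ by about $\log\log N$.

This paper improves both the error terms and the constants.

1. **The error vanishes for every $N$.** There is an absolute constant $K$ such that, for all $N,T\ge2$,
$$C_N\sqrt{(T-KN\log^2T)_+}\ \le\ V_{N,T}\ \le\ C_N\sqrt{T+1+\tfrac14\log T}.\tag{1}$$
The resulting power $T^{-1/2}$ in $V_{N,T}-C_N\sqrt T$ cannot be improved in general (Sections 3 and 4).

2. **The constant is located within 6%.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For real $n>1$ put $L(n)=n\,\phi(\Phi^{-1}(1/n))$. Then
$$\max\Big\{\tfrac{2\sqrt2}{3}L(N),\ L\big(1+\sqrt{2/3}\,(N-1)\big)\Big\}\ \le\ C_N\ \le\ L(N).\tag{2}$$
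The upper bound is guaranteed by an explicit player (Section 5).

3. **The second-order term in $N$ is identified.** As $N\to\infty$,
$$2-\log\tfrac32-o(1)\ \le\ C_N^2-\big(2\log N-\log\log N-\log4\pi\big)\ \le\ 2+o(1).\tag{3}$$
The exponential weights bound is therefore not sharp at second order. Independent losses and the heat adversary of KKW are suboptimal at third order (Section 6).

The proofs are in the appendices. Section 6 also describes the earlier ideas on which they draw.

## 2 Notation

We write $\Delta_N$ for the probability simplex, $\mathbf 1$ for the all-ones vector, $G$ for a standard normal variable, and $B$ for a scalar Brownian motion. The state $x\in\mathbb R^N$ lists the regrets against the experts. One round sends $x$ to $x+q_i\mathbf 1-q$, and the final payoff is $f_0(x)=\max_ix_i$. From now on, time variables count the time *remaining*.

Let $\mathcal F$ be the class of convex functions on $\mathbb R^N$ that are 1-Lipschitz for $\|\cdot\|_\infty$. For $f\in\mathcal F$ define
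$$\mathcal Df(x)=\max_{q\in Q}\frac{f(x+q)+f(x-q)}2,\qquad \mathcal S_tf(x)=\sup_{(q_s)}\mathbb Ef\Big(x+\int_0^tq_s\,dB_s\Big).$$
The supremum is over progressively measurable $Q$-valued controls. By the Itô isometry, controls that are piecewise constant on deterministic partitions suffice. Both operators are monotone and preserve $\mathcal F$, and
$$f\le\mathcal Df\le f+1.\tag{4}$$
We use Bellman's principle in the form $\mathcal S_{t+s}f=\mathcal S_t\mathcal S_sf$ for Lipschitz $f$ (Krylov, 1980, Chapter 3).

Put $U_t(x)=U(x,t)=\mathcal S_tf_0(x)$, where the subscript is an index. This is the viscosity solution of the Drenska–Kohn equation
$$\partial_tU=\tfrac12\max_{q\in Q}\langle D^2U\,q,q\rangle,\qquad U(\cdot,0)=f_0.$$
We take $C_N=U(0,1)$ as the definition of $C_N$; the convergence $V_{N,T}/\sqrt T\to C_N$ then follows from (1). The control formula shows that $U$ is nondecreasing in $t$ and in each $x_i$, and that
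$$U(x+c\mathbf 1,t)=U(x,t)+c,\qquad U(\lambda x,\lambda^2t)=\lambda U(x,t)\quad(\lambda>0).$$

A *profile* is a continuous concave function $H:\Delta_N\to[0,\infty)$. Its *potential* is
$$W_H(x,t)=\max_{p\in\Delta_N}\big\{p\cdot x+\sqrt t\,H(p)\big\}.$$
The *optimal profile* is $H_*(p)=\inf_x\{U(x,1)-p\cdot x\}$. It is concave, upper semicontinuous and takes values in $[0,C_N]$. It is also lower semicontinuous, as is every finite concave function on a polytope (Rockafellar, 1970, Theorem 10.2). Since the subgradients of $U_1$ lie in $\Delta_N$, Fenchel duality and scaling give
$$U=W_{H_*},\qquad \inf_x\{U(x,t)-p\cdot x\}=\sqrt t\,H_*(p),\qquad C_N=\max H_*.\tag{5}$$

## 3 Lower Bounds

The following adversary uses one fair coin per round.

> **The coin adversary $a^*$.** At state $x$ with $n$ rounds left, choose $q$ attaining the maximum in $\mathcal D(\mathcal D^{n-1}f_0)(x)$. Play $q$ or $-q$ with equal probability.

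Against $a^*$, the player's expected loss is zero in each round. Since $\mathcal D^nf_0(x+c\mathbf 1)=\mathcal D^nf_0(x)+c$, every player has regret exactly $\mathcal D^Tf_0(0)$.

**Theorem 1 (Lower bound).** *There is an absolute constant $K$ such that, for all $N,T\ge2$ and every player $p$,*
$$R_T(p,a^*)\ge C_N\sqrt{(T-KN\log^2T)_+}.$$

Appendix D proves this by comparing the continuous problem with a game that has a random number of rounds, and then removing the randomness one time scale at a time.

Explicit lower bounds on $C_N$ come from the following condition.

> **A lower bound profile** is a profile $H$ that vanishes at the vertices of $\Delta_N$ and has the following property at every other point $p$. There is a vector $v$ with $\|v\|_1=1$ such that $h(s)=H(p+sv)$ is defined and $C^2$ on a neighborhood of $0$, and $h(0)h''(0)\ge-1$.

**Proposition 2 (Comparison).** *Every lower bound profile satisfies $H\le H_*$. Hence Theorem 1 holds with $\max H$ in place of $C_N$.*

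The proof is in Appendix B.

## 4 Upper Bounds

For upper bounds we impose the opposite inequality, in every direction.

> **An upper bound profile** is a profile $H$ with the following property. On every open segment $s\mapsto p+sv$ contained in $\Delta_N$, with $\|v\|_1=1$, the function $h(s)=H(p+sv)$ is positive and satisfies $h''\le-1/h$ in the sense of distributions.
>
> **The associated player $p^H$.** Let $\sigma_0=1/\sqrt2$ and $\sigma_{n+1}=\sigma_n+1/(2\sigma_n)$. At state $x$ with $n+1$ rounds left, play a maximizer over $\Delta_N$ of
> $$p\cdot x+\Big(\sigma_n+\frac1{6\sigma_n}\Big)H(p).$$

The correction $1/(6\sigma_n)$ absorbs the cubic term that a Taylor expansion would leave behind.

**Theorem 3 (Upper bound).** *Let $H$ be an upper bound profile and let $\sigma>0$. If $p$ maximizes $p\cdot x+(\sigma+\frac1{6\sigma})H(p)$, then*
$$p\cdot q+W_H(x-q,\sigma^2)\le W_H\Big(x,\ \sigma^2+1+\frac1{4\sigma^2}\Big)\qquad\text{for all }q\in Q.\tag{6}$$
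*Consequently, for every $T\ge1$,*
$$\sup_aR_T(p^H,a)\le(\max H)\sqrt{T+1+\tfrac14\log T}.$$

The proof is in Appendix C. Because no smoothness is assumed, the theorem applies to the solution of the PDE itself, by the next result (Appendix A).

**Proposition 4 (The optimal profile).** *$H_*$ is an upper bound profile.*

Theorems 1 and 3, Proposition 4 and (5) give the following.

**Corollary 5.** *The bounds (1) hold. In particular, for every fixed $N$,*
$$V_{N,T}=C_N\sqrt T+O_N\big(T^{-1/2}\log^2T\big).$$

**Example (Few experts).** In our normalization the known constants are
$$C_2=\sqrt{\frac2\pi},\qquad C_3=\frac43\sqrt{\frac2\pi},\qquad C_4=\sqrt{\frac\pi2},\qquad C_5=\frac{45\pi^{3/2}}{128\sqrt2}.$$
Corollary 5 thus gives the value of these four games in closed form up to $o(1)$. For $N=2$, Cover's solution says that $V_{2,T}$ is the expected absolute value of a $T$-step simple random walk. By Stirling's formula,
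$$V_{2,T}=C_2\sqrt T\Big(1-\frac{(-1)^T}{4T}+O(T^{-2})\Big).$$
So the power $T^{-1/2}$ is attained.

## 5 Gaussian Potentials

Let $\mathcal I(p)=\phi(\Phi^{-1}(p))$, with $\mathcal I(0)=\mathcal I(1)=0$. This function is concave and symmetric about $1/2$, and
$$\mathcal I'=-\Phi^{-1},\qquad \mathcal I\,\mathcal I''=-1.$$
Consider $H(p)=\sum_i\mathcal I(p_i)$. At a point $p$ of an open segment with direction $v$, the Cauchy–Schwarz inequality gives
$$-h''=\sum_{i:\,v_i\ne0}\frac{v_i^2}{\mathcal I(p_i)}\ \ge\ \frac{\|v\|_1^2}{\sum_i\mathcal I(p_i)}=\frac1h.$$
So $H$ is an upper bound profile. By concavity and symmetry, $\max H=N\mathcal I(1/N)=L(N)$. The first-order conditions identify the associated player.

> **The Gaussian player $p^g$.** At state $x$ with $n+1$ rounds left, follow expert $i$ with probability
> $$p_i=\Phi\Big(\frac{x_i-b}{\sigma_n+1/(6\sigma_n)}\Big),$$
> where $b$ is the unique number for which $\sum_ip_i=1$.

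Each round requires solving one monotone scalar equation.

Equality in the Cauchy–Schwarz step requires splitting the weights $\mathcal I(p_i)$ into two groups of equal total weight. An exact split need not exist, but a greedy split comes close. Appendix E uses this to turn small modifications of $H$ into lower bound profiles.

**Theorem 6 (Explicit bounds).** *For all $N\ge2$ and $T\ge1$,*
$$\sup_aR_T(p^g,a)\le L(N)\sqrt{T+1+\tfrac14\log T}.$$
*Moreover, $C_N$ satisfies (2) and (3).*

## 6 Related Work

### 6.1 Origins of the Methods

The use of sub- and supersolutions as potentials for both sides is the framework of KKW.

The function $\mathcal I$ appears in the theorem of Mertens and Zamir (1977) on the maximal variation of a bounded martingale. De Meyer (1996) introduced Fenchel duality into the related repeated games. Neyman (2013) and Sandomirskiy (2014) bounded the variation of martingales of probability vectors, the latter coordinate by coordinate.

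By Lai and Robbins (1976), $L(N)$ is the largest expected maximum of $N$ standard Gaussians over all couplings. The limiting inequality $C_N\le L(N)$ can also be derived from their result or from that of Mertens and Zamir, although we have not seen it stated for the expert problem. Potentials defined by extremal couplings were used for bandits by Li, Kuhn and Taşkesen (2024).

Appendix C adapts the classical proof of Pinsker's inequality through $(1+m)\log(1+m)-m\ge m^2/(2+2m/3)$. Appendix D uses Skorokhod embedding, together with the idea of convolving a discrete supersolution to get a continuous one, as in Krylov (2020). Our kernel is chosen so that no Taylor remainder appears.

### 6.2 Relationship to Existing Bounds

**Error terms.** For $N=3$, Corollary 5 improves the $O(\log T)$ error of KKW. For $N=5$, Calder and Drenska (2026a) state an $o(\sqrt T)$ error. We know of no earlier proof, for any $N\ge3$, that $V_{N,T}-C_N\sqrt T$ is even bounded.

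General rates are available for the closely related central limit theorem under sublinear expectation. The rates of Krylov (2020) correspond to errors growing like a power of $T$. A rate of the order obtained by Song (2026) corresponds to $O(\log T)$. Our sharper estimate uses the convexity and homogeneity of $f_0$.

Corollary 5 also sharpens the bounds on $V_{N,T}$ given by any potentials that enclose $U$, including those of KKW. Their error terms can be replaced by $O_N(T^{-1/2}\log^2T)$. This concerns the value of the game, not the performance of the particular strategies in that paper.

**Constants.** For $N\ge6$, the best earlier lower bound that we know is the heat bound of KKW,
$$C_N\ge\sqrt{2\kappa_h}\ \mathbb E\max_{i\le N}G_i.$$
Here the $G_i$ are independent standard Gaussians, and $2\kappa_h$ is $N/(N-1)$ for even $N$ and $(N+1)/N$ for odd $N$. The earlier upper bounds are $\sqrt{2\log N}$ and those from the heat and max potentials of KKW. The table compares the best of these with (2), to three decimals.

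| $N$ | earlier lower | new lower | new upper | earlier upper |
|---|---|---|---|---|
| 6 | 1.388 | 1.413 | 1.499 | 1.784 |
| 10 | 1.622 | 1.668 | 1.755 | 2.146 |
| 100 | 2.520 | 2.597 | 2.665 | 3.035 |
| 1000 | 3.243 | 3.311 | 3.367 | 3.717 |

The classical expansion of the Gaussian maximum is
$$\big(\mathbb E\max_iG_i\big)^2=2\log N-\log\log N-\log4\pi+2\gamma+o(1),$$
where $\gamma$ is Euler's constant. The factor $2\kappa_h$ changes this by $o(1)$. Since $2\gamma<1.16$ and $2-\log\frac32>1.59$, (3) shows that independent losses and the heat adversary both miss the third-order term.

For geometric stopping, Calder and Drenska (2026b, Remark 2.12) bound the limiting value at the origin, in their normalization, by $\frac{\sqrt\pi}4C_N$. They deduce the bound $\sqrt{\pi\log N/8}$, which (2) improves to $\frac{\sqrt\pi}4L(N)$.

## 7 Conclusions

For every number of experts, the limiting PDE gives the minimax regret up to a vanishing additive error. Explicit potentials determine its constant within 6%, and to second order in $N$.

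We do not know whether the middle term of (3) converges, or whether the factors $N$ and $\log T$ in (1) can be removed. The adversary $a^*$ is defined by dynamic programming, and an efficient substitute would be of interest.

## Appendix A. Proof of Proposition 4

Fix an open segment $p_s=p+sv$ in $\Delta_N$ with $\|v\|_1=1$. Put $h(s)=H_*(p_s)$ and $q=\operatorname{sign}v$, so that $v\cdot q=1$. Let $Z$ be $G$ clipped to $[-M,M]$, and take $\delta>0$ small enough that $p_{s+\delta Z}$ stays in the segment.

Bellman's principle and (5) give, for every $x$ and $\varepsilon>0$,
$$\begin{aligned}
U(x,1+\varepsilon^2)&\ge\mathbb EU(x+\varepsilon Gq,1)\\
&\ge\mathbb E\big[p_{s+\delta Z}\cdot(x+\varepsilon Gq)+h(s+\delta Z)\big]\\
&=p_s\cdot x+\varepsilon\delta\,\mathbb E[ZG]+\mathbb Eh(s+\delta Z).
\end{aligned}$$
Subtract $p_s\cdot x$ and take the infimum over $x$. By (5) and $\sqrt{1+\varepsilon^2}\le1+\varepsilon^2/2$,
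$$(1+\varepsilon^2/2)\,h(s)\ge\varepsilon\delta\,\mathbb E[ZG]+\mathbb Eh(s+\delta Z).$$
In particular $h(s)>0$. The choice $\varepsilon=\delta\,\mathbb E[ZG]/h(s)$ yields
$$\frac{\mathbb Eh(s+\delta Z)-h(s)}{\delta^2}\le-\frac{(\mathbb E[ZG])^2}{2h(s)}.$$
Integrate against a nonnegative test function and let $\delta\to0$. This gives $\mathbb E[Z^2]\,h''\le-(\mathbb E[ZG])^2/h$ in distributions. Letting $M\to\infty$ completes the proof. ∎

## Appendix B. Proof of Proposition 2

Suppose the continuous function $H-H_*$ has a positive maximum at $p$. Since $H_*\ge0$, the point $p$ is not a vertex. Take $v$ from the definition of a lower bound profile, and let $h$ and $h_*$ be the restrictions of $H$ and $H_*$ to $p+sv$.

By Proposition 4, $h(0)>h_*(0)>0$. Therefore
$$h''(0)+\frac1{h_*(0)}\ge-\frac1{h(0)}+\frac1{h_*(0)}>0.$$
By continuity and Proposition 4, $(h-h_*)''\ge h''+1/h_*$ is bounded below by a positive constant near $0$. So $h-h_*$ is strictly convex there, which contradicts its having a maximum at $0$. ∎

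## Appendix C. Proof of Theorem 3

Put $\lambda=\sigma+1/(6\sigma)$. Fix $p'\in\Delta_N$ with $p'\ne p$, and set
$$d=\|p'-p\|_1,\qquad m=-\frac{x\cdot(p'-p)}{\lambda},\qquad g(r)=H(p+r(p'-p)).$$
The profile condition and the maximality of $p$ give $0<g(r)\le g(0)+mr$ on $(0,1)$. Hence $g'(0+)\le m$, and
$$g''\le-\frac{d^2}{g}\le-\frac{d^2}{g(0)+mr}.$$
Integrate twice. Then apply Jensen's inequality with the density $2(1-r)$ on $[0,1]$, whose mean is $1/3$:
$$g(1)\le g(0)+m-d^2\int_0^1\frac{1-r}{g(0)+mr}\,dr\le g(0)+m-\frac{d^2}{2\mu},\qquad\mu=g(0)+\frac m3>0.$$
Since $d-\sigma d^2/(2\mu)\le\mu/(2\sigma)$, it follows that
$$d+\sigma H(p')\le\Big(\sigma+\frac1{2\sigma}\Big)H(p)+\lambda m.$$
This inequality also holds when $p'=p$. For $q\in Q$ we have $(p-p')\cdot q\le d$, so
$$p\cdot q+p'\cdot(x-q)+\sigma H(p')\le p'\cdot x+d+\sigma H(p')\le p\cdot x+\Big(\sigma+\frac1{2\sigma}\Big)H(p).$$
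The right side is at most $W_H(x,(\sigma+\frac1{2\sigma})^2)$. Maximizing over $p'$ proves (6).

Given the past, the chosen expert is independent of $q$. Also $W_H(x+c\mathbf 1,t)=W_H(x,t)+c$. So (6) shows that, under $p^H$ and any adversary, $W_H(x,\sigma_n^2)$ evaluated with $n$ rounds left is a supermartingale. Since $W_H\ge f_0$, the regret is at most $W_H(0,\sigma_T^2)=\sigma_T\max H$.

Finally, $\sigma_1^2=2$ and $\sigma_{n+1}^2=\sigma_n^2+1+1/(4\sigma_n^2)$. Thus $\sigma_n^2\ge n+1$ for $n\ge1$, and
$$\sigma_T^2\le T+1+\frac14\sum_{k=2}^T\frac1k\le T+1+\frac14\log T.\qquad∎$$

## Appendix D. Proof of Theorem 1

Since $\mathcal D^Tf_0(0)\ge0$, there is nothing to prove when $T\le KN\log^2T$. By enlarging $K$, we may assume that $T\ge N$ and that $T$ exceeds any given absolute constant. Write $\ell=\log T$ and $\epsilon=T^{-2}$. The letter $A$ denotes an absolute constant that may change from line to line.

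We use two properties of $U$. First, apply (6) to $H_*$, average over $\pm q$, and iterate. This gives
$$\mathcal D^nU_s\le U_{s+n+n/(4s)}\qquad(s>0).\tag{7}$$
Second,
$$\sigma\mapsto\mathcal D^nU_{\sigma^2}(x)\ \text{ is convex on }[0,\infty).\tag{8}$$
This holds for $n=0$ by (5), and it is preserved by averages and maxima.

### D.1 Comparison with a Random Number of Rounds

**Lemma 7.** *There is an absolute constant $A_1$ with the following property. For each real $t\in[0,T]$ there is a random integer $n\ge0$ such that*
$$|n-t|\le A_1(\sqrt{t\ell}+N\ell),\qquad\mathbb En\le t+A_1N\ell,\qquad\mathbb E(n-t)^2\le A_1(t+N^2\ell^2),$$
*and $\mathcal S_tf\le\mathbb E\,\mathcal D^nf+\epsilon$ for every $f\in\mathcal F$.*

**Proof.** *Step 1: a renewal clock.* Let $\tau$ be the exit time of $B$ from $(-1,1)$. Then $\mathbb E\tau=1$ and $\mathbb Ee^\tau=1/\cos\sqrt2<\infty$, and $B_\tau$ is a fair sign independent of $\tau$.

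Cut $B$ at the successive times when it has moved by $1$. The durations $\tau_1,\tau_2,\dots$ of the pieces are independent copies of $\tau$. For $r\in\mathbb R$ let
$$\nu(r)=\min\{k\ge0:\tau_1+\dots+\tau_k\ge r\}.$$
From any position, the current piece has expected remaining duration at most $1$. Wald's identity and Bernstein's inequality therefore give, for $r\ge0$ and $y>0$,
$$\mathbb E\nu(r)\le r+1,\qquad\mathbb P(|\nu(r)-r|\ge y)\le A\exp\Big(-\frac{y^2}{A(r+y)}\Big).\tag{9}$$
In particular $\mathbb E(\nu(r)-r)^2\le A(r+1)$.

Define $F(x,r)=\mathbb E\,\mathcal D^{\nu(r)}f(x)$. This function lies in $\mathcal F$ for each $r$, is nondecreasing in $r$, and equals $f$ for $r\le0$.

A finite measure $\mu$ on $\mathbb R^N\times[0,\infty)$ with finite first moment acts on such functions by
$$\mu F(x,r)=\int F(x+y,r-s)\,\mu(dy,ds).$$
Products of measures denote convolutions, so these actions commute.

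Fix $q\in Q$. Let $P_h$ be the law of $(qB_h,h)$ and $\Pi$ the law of $(qB_\tau,\tau)$. Let
$$\Omega=\mathbb E\int_0^\tau\delta_{(qB_s,s)}\,ds,$$
which is a probability measure.

For $r>0$, conditionally on $\tau_1=s$, the variable $\nu(r)$ has the law of $1+\nu(r-s)$. The definition of $\mathcal D$ then gives $F(x,r)\ge\Pi F(x,r)$. For $r\le0$ we use the Lipschitz bound on $f$. Together,
$$(\Pi-\mathrm{Id})F(x,r)\le1_{\{r\le0\}}.\tag{10}$$

The measure $\mathcal G=\int_0^\infty P_s\,ds$ is finite on bounded time intervals. The strong Markov property gives $\Omega=(\mathrm{Id}-\Pi)\mathcal G$, and likewise $\int_0^hP_s\,ds=(\mathrm{Id}-P_h)\mathcal G$. Hence
$$(P_h-\mathrm{Id})\,\Omega=\Big(\int_0^hP_s\,ds\Big)(\Pi-\mathrm{Id}).\tag{11}$$
Thus convolution with $\Omega$ converts the discrete inequality (10) into a continuous one in the direction $q$. We next build a single kernel that does this for all directions.

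*Step 2: a common kernel.* Let $\Gamma=\mathcal N(0,N\,\mathrm{Id})\otimes\mathrm{Exp}(1)$, which does not depend on $q$. We claim that
$$\Gamma=c\,\Omega\Gamma'+(1-c)\Gamma''\tag{12}$$
for an absolute constant $c\in(0,1)$ and probability measures $\Gamma',\Gamma''$ that depend on $q$.

To see this, convolve the planar measure $\mathbb E\int_0^\tau\delta_{(B_s,s)}\,ds$ with the uniform law on $[-1,1]\times[0,1]$. The result has density at most
$$\tfrac12\,\mathbb P(\tau>s-1)\,1_{\{|y|\le2,\ s\ge0\}}\le A\,\phi(y)\,e^{-s}\,1_{\{s\ge0\}}.$$
Push this inequality forward by $(y,s)\mapsto(yq,s)$. Then convolve in space with $\mathcal N(0,N\,\mathrm{Id}-qq^\top)$, which exists because $\|q\|_2^2\le N$. We obtain $\Omega\Gamma'\le A\Gamma$, and (12) follows.

Expanding the $J$th power of (12) gives
$$\Gamma^J=\Omega M+\eta\,(\Gamma'')^J,\qquad\eta=(1-c)^J,$$
where $M$ is a nonnegative measure of mass at most $1$. Set $\bar F=\Gamma^{J+1}F$. By (11),
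$$(P_h-\mathrm{Id})\bar F=\Gamma M\Big(\int_0^hP_s\,ds\Big)(\Pi-\mathrm{Id})F+\eta\,(\Gamma'')^J(P_h-\mathrm{Id})\Gamma F.\tag{13}$$

Let $S$ be a sum of $J+1$ independent $\mathrm{Exp}(1)$ variables. We have $\Gamma M\Omega\le\Gamma^{J+1}$, and $\Omega$ is a probability measure carried by nonnegative times. So, by (10), the first term of (13) at $(x,r)$ is at most $h\,\mathbb P(S\ge r-h)$.

For the second term, write the spatial part of $\Gamma$ as $Gq+Y'$, with $Y'$ independent of $G$. The spatial part of $P_h\Gamma$ is then distributed as $\sqrt{1+h}\,Gq+Y'$. Since $F$ is 1-Lipschitz in space and nondecreasing in time,
$$(P_h-\mathrm{Id})\Gamma F\le(\sqrt{1+h}-1)\,\mathbb E|G|\le h.$$

Choose $J\le A\ell$ and then $t_0\le A\ell$ such that $\eta+\mathbb P(S\ge t_0)\le T^{-4}$. We have shown that
$$\mathbb E\bar F(x+qB_h,r-h)\le\bar F(x,r)+hT^{-4}\qquad\text{whenever }q\in Q,\ r-h\ge t_0.\tag{14}$$

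*Step 3: verification.* Jensen's inequality gives $\bar F(\cdot,t_0)\ge f$. Apply (14) successively along a piecewise constant control, and take the supremum over controls. This gives
$$\mathcal S_tf(x)\le\bar F(x,t+t_0)+T^{-3}\le\mathbb EF(x+Y,t+t_0)+T^{-3},\tag{15}$$
where $Y\sim\mathcal N(0,b\,\mathrm{Id})$ and $b=N(J+1)$.

*Step 4: replacing $Y$ by extra rounds.* Take $N$ independent Brownian motions, and cut each into pieces as in Step 1. Multiply the $k$th piece of every motion by $\xi_k$, where the $\xi_k$ are fair signs independent of each other and of the motions. Conditionally on the signs, the results are again independent Brownian motions.

Evaluating them at time $b$ gives
$$Y\overset{d}{=}\sum_{k\le\nu_*}\xi_kq^{(k)}.$$
Here $q^{(k)}_i\in[-1,1]$ is the increment of motion $i$ over the part of its $k$th piece before time $b$, and $\nu_*$ is the maximum of $N$ copies of $\nu(b)$. The signs are independent of $\nu_*$ and the $q^{(k)}$. Conditioning on the latter and using (4), we get
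$$\mathbb Eg(x+Y)\le\mathbb E\,\mathcal D^{\nu_*}g(x)\le\mathcal D^mg(x)+\mathbb E(\nu_*-m)_+\qquad(g\in\mathcal F).$$
By (9) and $N\le T$, the last term is at most $T^{-3}$ for some integer $m\le AN\ell$. With $r=t+t_0$, inequality (15) becomes
$$\mathcal S_tf\le\mathbb E\,\mathcal D^{m+\nu(r)}f+2T^{-3}.$$

Finally, let $\tilde\nu$ be the integer nearest to $\nu(r)$ in $[r-y,r+y]$. By (9), we can choose $y=A(\sqrt{r\ell}+\ell)$ so that $\mathbb E|\tilde\nu-\nu(r)|\le T^{-3}$. By (4) and (9), the variable $n=m+\tilde\nu$ has all the required properties. ∎

### D.2 Dependence of $U$ on Time

**Lemma 8.** *Let $1\le t\le T$ and $\beta=72\ell/t$. For each $x$ there is $\alpha\ge0$ such that*
$$U(x,r)\le U(x,t)+\epsilon+\alpha\big(e^{\beta(r-t)}-1\big)\qquad\text{for all }r\ge t/2.$$

**Proof.** After translating along $\mathbf 1$ and relabeling, assume $x_1=\max_ix_i=0$. Put $\rho=6\sqrt{t\ell}$, $\bar x_i=\max(x_i,-\rho)$ and $u(r)=U(\bar x,r)$. Then $U(x,r)\le u(r)$.

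For every $y\in\mathbb R^N$,
$$f_0(\bar x+y)\le f_0(x+y)+\sum_i(y_i-y_1-\rho)_+.$$
If $y=\int_0^tq_s\,dB_s$, then $\mathbb Ee^{\theta(y_i-y_1)}\le e^{2\theta^2t}$. Using $z_+\le e^{\theta z}/\theta$ with $\theta=\sqrt{\ell/t}$, we obtain
$$u(t)\le U(x,t)+N\sqrt{t/\ell}\;T^{-4}\le U(x,t)+\epsilon.\tag{16}$$

Now let $q=\bar x/\rho\in Q$ and $g(z)=U(zq,1)$ for $z\in\mathbb R$. Bellman's principle and scaling give
$$\mathbb Eg(z+B_h)\le\sqrt{1+h}\;g\big(z/\sqrt{1+h}\big).$$
Let $h\to0$ and use convexity. We find $0\le g''\le g-zg'$ in distributions, so $g'$ is locally Lipschitz.

We have $u(r)=\sqrt r\,g(z)$ with $z=\rho/\sqrt r$. Hence, for almost every $r\ge t/2$,
$$u'=\frac{g-zg'}{2\sqrt r}\ge0,\qquad u''=-\frac{u'}{2r}+\frac{z^2g''}{4r^{3/2}}\le\frac{\rho^2}{2r^2}\,u'\le\beta u'.$$
So $e^{-\beta r}u'(r)$ is nonincreasing on $[t/2,\infty)$. Integrating from $t$ in either direction gives
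$$u(r)\le u(t)+\frac{u'(t)}\beta\big(e^{\beta(r-t)}-1\big).$$
Together with (16), this proves the lemma. ∎

### D.3 Fixing the Total Number of Rounds

We now let the remaining continuous time compensate for the fluctuations of $n$. These fluctuations have size $\sqrt t$, but only their mean and variance enter the cost.

**Lemma 9.** *There are absolute constants $A_2,A_3\ge1$ with the following property. Put $\Lambda=\lceil A_2N\ell\rceil$ and $t_*=A_3N^2\ell^3$. For every integer $t\in[t_*,T]$ there is a random integer $s\in[0,3t/4]$ such that*
$$\mathbb E\,\mathcal D^{\,t-s+\Lambda}U_s\ge U_t-3\epsilon.$$

**Proof.** We require $A_3\ge(A_2+1)^2$, so that $N^2\ell^2\le\Lambda^2\le t$. Under this requirement, the constants $A$ below do not depend on $A_2$ or $A_3$.

Take $n$ from Lemma 7 for the duration $t/2$, and put
$$k=n-t/2,\qquad s=t+\Lambda-n=t/2+\Lambda-k.$$
Then
$$|k|+\Lambda\le A\sqrt{t\ell},\qquad\mathbb E(|k|+\Lambda)^2\le At,\qquad\mathbb Ek\le A_1N\ell.\tag{17}$$
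For $A_3$ large, $|k|+\Lambda\le t/4$. So both $s$ and $n$ lie in $[t/4,3t/4]$.

Define $s'$ by $\sqrt s+\sqrt{s'}=2\sqrt{t/2}$. Then $s'\ge t/4$, so $n/(4s')\le1$. By (8) and then (7),
$$\mathcal D^nU_s\ge2\,\mathcal D^nU_{t/2}-\mathcal D^nU_{s'}\ge2\,\mathcal D^nU_{t/2}-U_{t+Z},\qquad Z=n+s'+1-t.\tag{18}$$

To estimate $Z$, write
$$\zeta=s+s'-t=2\big(\sqrt s-\sqrt{t/2}\big)^2\le\frac{4(\Lambda-k)^2}t\le|k|+\Lambda.$$
Then $Z=2k-\Lambda+\zeta+1$, and (17) gives
$$|Z|\le A\sqrt{t\ell},\qquad\mathbb EZ^2\le At,\qquad\mathbb EZ\le AN\ell-\Lambda.$$

Let $\beta=72\ell/t$. For $A_3$ large, $|Z|\le t/2$ and $\beta|Z|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\beta Z}-1\le\beta\big(\mathbb EZ+\beta\,\mathbb EZ^2\big)\le\beta(AN\ell-\Lambda).$$
Fix $A_2$ so that the right side is nonpositive, and then fix $A_3$. Lemma 8 now gives $\mathbb EU_{t+Z}\le U_t+\epsilon$.

Lemma 7 and Bellman's principle give $\mathbb E\,\mathcal D^nU_{t/2}\ge U_t-\epsilon$. Taking expectations in (18) completes the proof. ∎

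### D.4 Iteration

Let $\Lambda_0=\lceil A_1(\sqrt{t_*\ell}+N\ell)\rceil$, so that $\Lambda_0\le AN\ell^2$. We claim that, for every integer $j\ge0$,
$$\mathcal D^{\,t+\Lambda_0+j\Lambda}f_0\ge U_t-(3j+1)\epsilon\qquad\text{for all integers }0\le t\le\min\{T,(4/3)^jt_*\}.\tag{19}$$

For $t\le t_*$ and any $j$, this follows from Lemma 7 with $f=f_0$ and from (4). In particular it holds for $j=0$.

Assume (19) for $j$, and let $t_*<t\le\min\{T,(4/3)^{j+1}t_*\}$. Every value of the variable $s$ in Lemma 9 is covered by the hypothesis. Hence
$$\mathcal D^{\,t+\Lambda_0+(j+1)\Lambda}f_0=\mathcal D^{\,t-s+\Lambda}\,\mathcal D^{\,s+\Lambda_0+j\Lambda}f_0\ge\mathcal D^{\,t-s+\Lambda}U_s-(3j+1)\epsilon.$$
Averaging over $s$ proves (19) for $j+1$.

Take $j=\lceil4\ell\rceil$, so that $(4/3)^j\ge T$, and put $t=T-\Lambda_0-j\Lambda$. Choose the absolute constant $K$ so that $\Lambda_0+j\Lambda+1\le KN\ell^2$. Since $T>KN\ell^2$, we have $t\ge1$. Then (19) gives
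$$\mathcal D^Tf_0(0)\ge C_N\sqrt t-(3j+1)T^{-2}.$$
The constant control $q=(1,-1,0,\dots,0)$ shows that $C_N\ge\sqrt{2/\pi}$. Also $\sqrt t-\sqrt{t-1}\ge1/(2\sqrt T)$. Since $T$ is large, we conclude that
$$\mathcal D^Tf_0(0)\ge C_N\sqrt{t-1}\ge C_N\sqrt{T-KN\ell^2}.\qquad∎$$

## Appendix E. Proof of Theorem 6

The regret bound for $p^g$ is Theorem 3 applied to the profile of Section 5. Combining it with Theorem 1 and letting $T\to\infty$ gives $C_N\le L(N)$. It remains to prove the lower bounds in (2) and the expansion (3).

### E.1 Splitting the Experts into Two Groups

**Lemma 10.** *Let $n\ge2$ and let $p_1,\dots,p_n>0$ sum to $1$. Let $\pi_1,\dots,\pi_n$ also sum to $1$, and suppose that $c\,\mathcal I(p_i)\le\pi_i\le2c\,\mathcal I(p_i)$ for some $c>0$ and all $i$. Then there are signs $q_i\in\{\pm1\}$ such that*
$$\Big|\sum_i\pi_iq_i\Big|\le\min\Big\{\frac13,\ \sum_i\pi_ip_i\Big\}.$$

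**Proof.** Order the indices so that $\pi_1\ge\dots\ge\pi_n$, and choose each sign opposite to that of the running sum. The absolute values of the partial sums satisfy $d_0=0$ and $d_j=|d_{j-1}-\pi_j|$. Let $k$ be the last index with $d_{k-1}\le\pi_k$. Then
$$d_n=\pi_k-d_{k-1}-\sum_{j>k}\pi_j.\tag{20}$$

We first show that $d_n\le1/3$.

- If $k\ge3$, then $d_n\le\pi_3\le1/3$.
- If $k=2$, then $d_n=0$, because $d_1=\pi_1\ge\pi_2$.
- If $k=1$, the symmetry and subadditivity of $\mathcal I$ give $\mathcal I(p_1)\le\sum_{j>1}\mathcal I(p_j)$. So $\pi_1\le2(1-\pi_1)$, and $d_n=2\pi_1-1\le1/3$.

Next we show that $(\pi_k-\pi_j)p_j\le\pi_j$ for every $j>k$.

- If $p_j\le1/2$, concavity gives $\pi_j\ge2c\,\mathcal I(1/2)\,p_j\ge\pi_kp_j$.
- If $p_j>1/2$, then $p_k\le1-p_j<1/2$. So $\mathcal I(p_k)\le\mathcal I(p_j)$, and $\pi_k\le2\pi_j$.

Using (20), we conclude that
$$\sum_j\pi_jp_j\ge\pi_k-\sum_{j>k}(\pi_k-\pi_j)p_j\ge\pi_k-\sum_{j>k}\pi_j\ge d_n.\qquad∎$$

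### E.2 Two Lower Bound Profiles

Let $\chi$ be continuous on $[0,1]$ with $\chi(0)=\chi(1)=0$, and smooth with $\chi''<0$ on $(0,1)$. Put $H(p)=\sum_i\chi(p_i)$ and $m=1+\chi\chi''$.

Fix a point $p$ that is not a vertex, and restrict all sums to its support. Set
$$w_i=-\frac1{\chi''(p_i)},\qquad w=\sum_iw_i,\qquad\pi_i=\frac{w_i}w.$$
Given signs $q_i$ with $d=\sum_i\pi_iq_i\in(-1,1)$, let $v_i=\pi_i(q_i-d)/(1-d^2)$ on the support and $v_i=0$ elsewhere. Then $\sum_iv_i=0$ and $\|v\|_1=1$. The function $h(s)=H(p+sv)$ satisfies
$$-h''(0)=\sum_i\frac{v_i^2}{w_i}=\frac1{w(1-d^2)},\qquad h(0)=w\Big(1-\sum_i\pi_im(p_i)\Big).$$
So $H$ is a lower bound profile if, at every such $p$, the signs can be chosen with
$$d^2\le\sum_i\pi_im(p_i).\tag{21}$$
In that case Proposition 2 gives $C_N\ge N\chi(1/N)$.

*First profile.* Take $\chi=\frac{2\sqrt2}3\mathcal I$. Then $m=1/9$, and $\pi_i$ is proportional to $\mathcal I(p_i)$. Lemma 10 gives (21). Hence $C_N\ge\frac{2\sqrt2}3L(N)$.

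*Second profile.* For $y,z\ge0$ let $\hat{\mathcal I}(y,z)=(y+z)\,\mathcal I(y/(y+z))$. This function is nonnegative, concave and homogeneous of degree one, so it is nondecreasing in each argument. Put $a=\sqrt{3/2}$, $\omega(p)=1+(a-1)p$ and
$$\chi(p)=\hat{\mathcal I}\Big(p,\frac{1-p}a\Big)=\frac\omega a\,\mathcal I\Big(\frac{ap}\omega\Big).$$
Monotonicity and homogeneity give $\mathcal I/a\le\chi\le\mathcal I$. Differentiating twice gives
$$\chi''=\frac a{\omega^3}\,\mathcal I''\Big(\frac{ap}\omega\Big),\qquad\chi\chi''=-\omega^{-2}.$$
Hence $-1/\chi''=\omega^2\chi$ lies between $\mathcal I/a$ and $a^2\mathcal I$. Since $a^3<2$, Lemma 10 applies.

The function $m=1-\omega^{-2}$ is concave, with $m(0)=0$ and $m(1)=1/3$. So $m(p)\ge p/3$. Multiplying the two bounds of Lemma 10 gives
$$d^2\le\frac13\sum_i\pi_ip_i\le\sum_i\pi_im(p_i),$$
which is (21). Therefore
$$C_N\ge N\chi(1/N)=\hat{\mathcal I}\Big(1,\frac{N-1}a\Big)=L\Big(1+\frac{N-1}a\Big).$$
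This completes the proof of (2).

### E.3 Expansion for Large $N$

Let $z=\Phi^{-1}(1-1/n)$. The expansion of the Mills ratio gives
$$L(n)=\frac{\phi(z)}{1-\Phi(z)}=z+\frac1z+O(z^{-3}).$$
Taking logarithms in $n\phi(z)=z(1+o(1))$ gives $z^2=2\log n-\log\log n-\log4\pi+o(1)$. Thus
$$L(n)^2=2\log n-\log\log n-\log4\pi+2+o(1).$$
Apply this with $n=N$ and with $n=1+\sqrt{2/3}\,(N-1)$. Substituting into (2) gives (3). ∎
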